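\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\J{\ensuremath{\mathsf{J}}}
\newcommand\PJ{\ensuremath{\mathsf{PJ}}}
\newcommand\CS{\ensuremath{\mathsf{CS}}}
\newcommand\LJ{\ensuremath{\mathcal{L}_{\mathsf{J}}}}
\newcommand\axP{\ensuremath{(\mathsf{P})}}
\newcommand\loss{\mathsf{loss}}
\newcommand\Gap{\mathsf{Gap}}
\newcommand\val{\mathsf{val}}
\newcommand\id{\mathsf{id}}
\newcommand\F{\mathbb{F}}

\title{The Complexity of Inference from\\ Uncertain Justifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivability in the probabilistic justification logic \PJ{} is known to be no harder than in the base logic \J. We show that, unless $NP=coNP$, this does not extend to inferences between justification assertions. Fix a polynomial-time decidable, schematic and axiomatically appropriate constant specification. In \J{} such inferences can be decided in $NP$. If the premises have probability at least $r$ and the conclusion must have probability at least $s$, the problem is $\Pi_2^p$-complete for all fixed rationals $0<s<r<1$, even with premises of the form $x_i:p_i$. We also find the exact exponent at which approximation becomes easier. The additional uncertainty that a conclusion inherits from $n$ equally reliable premises can be approximated within a factor $n$ in $NP$, whereas every factor $n^{1-\varepsilon}$ is $\Pi_2^p$-hard. Our main tool represents monotone $NP$ conditions by single assertions. It also shows that the reflected fragment of \J{} is $NP$-hard with no injectivity assumption, in particular for the total constant specification.
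\end{abstract}

\section{Introduction}

Justification logic~\cite{Art01} records the evidence on which a belief rests. Its characteristic formulas are the \emph{justification assertions} $t:\alpha$, in which the term $t$ describes how $\alpha$ is obtained from axioms and from external sources. The logic \PJ{} of Kokkinis, Maksimovi\'c, Ognjanovi\'c and Studer~\cite{KMOS} puts one layer of probability operators on top of the basic justification logic \J, so that a source can be less than certain. A basic question that \PJ{} can express is the following:
\begin{center}
if each of $n$ sources fails with probability at most $\delta$,\\
how reliable is a given argument built from them?
\end{center}
Formally, the premises are $P_{\geq 1-\delta}(t_i:\alpha_i)$ for $i=1,\dots,n$, and we look for the largest $s$ such that $P_{\geq s}(t:\beta)$ follows. For classical formulas this question was studied by Hailperin~\cite{Hai65} and by Adams and Levine~\cite{AL75}. Artemov~\cite{Art16} treats a related aggregation problem with evidence terms.

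Assume that the constant specification is polynomial-time decidable, schematic and axiomatically appropriate. Then derivability in \J{} is $\Pi_2^p$-complete \cite{Kuz00,Mil07,BK12,Ach15}. Kokkinis~\cite{Kok15} proved that derivability in \PJ{} is $\Pi_2^p$-complete as well, and later extended the method to other base logics~\cite{Kok18}. In this sense probability comes for free. But the hardness of \J{} depends on Boolean combinations of assertions. Whether $t:\beta$ follows from a list of assertions is only an $NP$ question \cite{Kuz00,Kru06}. It is natural to ask whether the result of~\cite{Kok15} can be improved so as to preserve this smaller bound, at least approximately.

We determine how far such an improvement can go, under the same assumptions on the constant specification. For $\delta>0$ the best guarantee for the conclusion has the form
\[
\max\{0,\ 1-\delta-\delta\cdot\loss\},
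\]
where the number $\loss$ depends only on the inference. It measures how much less reliable the conclusion is than a single source. When it is positive and finite, it lies between $1/n$ and $n$. Our main result, Theorem~\ref{thm:main}, says that for rationals $-1<a<b<1$ the problem of distinguishing $\loss\leq n^a$ from $\loss>n^b$ is
\begin{center}
$NP$-complete if $b-a\geq1$, \quad and \quad $\Pi_2^p$-complete if $b-a<1$.
\end{center}
The lower bounds use only the premises $x_1:p_1,\dots,x_n:p_n$, with no background theory. One consequence is that, even for $\delta\leq n^{\varepsilon-1}$, it is $\Pi_2^p$-hard to tell a conclusion of probability at least $1-(1+\varepsilon)\delta$ from a conclusion that may have probability $0$. Another is a classification of the exact problem for every fixed pair of thresholds. A classical precedent for a jump caused by probability is the $NP$-completeness of probabilistic satisfiability for clauses with two literals~\cite{GKP88}.

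The main obstacle is that a constant may justify many axiom schemes, and under the total specification it justifies all of them. A term then describes many proofs besides the intended ones. Buss and Kuznets~\cite{BK12} proved that the \emph{reflected fragment}, i.e.\ the set of derivable assertions, is $NP$-hard under restrictions, such as schematic injectivity, that exclude the total specification. Achilleos~\cite{Ach15} removed injectivity from the lower bound for the full logic, and pointed out that his method does not apply to the reflected fragment. We prove that every monotone $NP$ condition on a set of sources is represented by one assertion, for every schematic and axiomatically appropriate specification (Theorem~\ref{thm:rep}). The case with no sources gives the missing lower bound for the reflected fragment of \J.

Several ingredients come from earlier work. The operator $+$ serves as a nondeterministic choice in \cite{Mil07,BK12,Ach15}, and intermediate results are stored in a conjunction in~\cite{Ach15}. Making a hypothesis expensive by padding, and then counting the formulas that a proof touches, is a technique used by Alekhnovich, Buss, Moran and Pitassi~\cite{ABMP01}. The idea of creating gaps at the second level of the polynomial hierarchy by using dispersers as codes is due to Umans~\cite{Uma99}. Factors $n^{1-\varepsilon}$ for certain $\Sigma_2^p$ minimization problems were obtained in this way in~\cite{TUZ07}. Those problems concern the size of one smallest set. The loss is governed by a fractional packing of many sets, and we must control it also when it is close to $0$.

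Section~\ref{sec:logics} recalls the two logics. Section~\ref{sec:rep} proves the representation theorem, and Section~\ref{sec:compl} derives the complexity bounds. Section~\ref{sec:final} discusses what they imply.

\section{The logics \J{} and \PJ}\label{sec:logics}

We follow the definitions of~\cite{Kok15}. Terms and formulas of \LJ{} are given by
\[
t::=c\mid x\mid (t\cdot t)\mid (t+t)\mid {!t},
\qquad
\alpha::=p\mid\lnot\alpha\mid\alpha\land\alpha\mid t:\alpha,
\]
where $c$ ranges over constants, $x$ over variables and $p$ over atomic propositions. We abbreviate $\lnot(\lnot\alpha\land\lnot\beta)$ by $\alpha\lor\beta$, and $\lnot\alpha\lor\beta$ by $\alpha\to\beta$. Long conjunctions associate to the left. We write $[n]$ for $\{1,\dots,n\}$, and logarithms have base $2$.

The axiom schemes of \J{} are:
\begin{center}
\begin{tabular}{|cl|}
\hline
\axP & finitely many propositional schemes\\
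$(\mathsf J)$ & $u:(\alpha\to\beta)\to(v:\alpha\to u\cdot v:\beta)$\\
$(+)$ & $(u:\alpha\lor v:\alpha)\to u+v:\alpha$\\
\hline
\end{tabular}
\end{center}
For \axP{} we allow any finite list which, with modus ponens, is sound and complete for classical logic. A \emph{propositional derivation} is a sequence of hypotheses, instances of \axP{} and consequences of earlier lines by modus ponens.

A \emph{constant specification} \CS{} is a set of pairs $(c,\alpha)$ with $\alpha$ an axiom. It is \emph{axiomatically appropriate} if every axiom is paired with some constant. It is \emph{schematic} if the axioms paired with each constant are exactly the instances of some set of schemes. As in~\cite{Kok15}, \emph{decidable} means decidable in polynomial time. The \emph{total} specification pairs every constant with every axiom and has all three properties.

\begin{definition}[Evaluation]
An \emph{evaluation} $*$ assigns a truth value to every atomic proposition and a set $t^*\subseteq\LJ$ to every term, so that:
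\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item if $\alpha\to\beta\in u^*$ and $\alpha\in v^*$, then $\beta\in(u\cdot v)^*$;
\item $u^*\cup v^*\subseteq(u+v)^*$;
\item if $(c,\alpha)\in\CS$, then $\alpha\in c^*$, $c:\alpha\in(!c)^*$, ${!c}:c:\alpha\in(!!c)^*$, and so on.
\end{enumerate}
It satisfies $t:\alpha$ iff $\alpha\in t^*$, and it treats $\lnot$ and $\land$ classically.
\end{definition}

The formulas of \PJ{} are the Boolean combinations of expressions $P_{\geq s}\alpha$, with $\alpha\in\LJ$ and $s\in[0,1]$ rational. We write $P_{>0}\alpha$ for $\lnot P_{\geq1}\lnot\alpha$.

\begin{definition}[Model]
A \emph{model} is a finitely additive probability space, with measure $\mu$, in which every world carries an evaluation. For each $\alpha\in\LJ$, the set $[\alpha]$ of worlds satisfying $\alpha$ must be measurable. The model satisfies $P_{\geq s}\alpha$ iff $\mu([\alpha])\geq s$.
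\end{definition}

The deductive systems of both logics are sound and complete for these semantics (see \cite{KMOS,Kok15}). We therefore argue semantically and write $\vdash$ for consequence from a finite set of premises. We use two known upper bounds.

\begin{theorem}\label{thm:known}
Let \CS{} be decidable and schematic.
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item Deciding whether $t_1:\alpha_1,\dots,t_n:\alpha_n\vdash t:\beta$ in \J{} belongs to $NP$ \textup{(\cite{Kuz00,Kru06}; see \cite[Propositions 2 and 3]{Ach15})}.
\item Derivability in \PJ{} belongs to $\Pi_2^p$ \textup{\cite{Kok15}}.
\end{enumerate}
\end{theorem}

\section{Representation Property}\label{sec:rep}

In this section \CS{} is a fixed schematic and axiomatically appropriate specification. Implicit constants depend only on \CS{} and \axP. We write $|t|$ for the number of occurrences of constants and variables in $t$. For $T\subseteq[n]$ we put
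\[
\Gamma_T=\{x_i:p_i\mid i\in T\}.
\]

\begin{definition}[Witness]
Let $\psi$ be a propositional formula, given with a list of $N\geq1$ arguments, and let $0\leq n\leq N$. A string $w\in\{0,1\}^N$ is a \emph{witness} for $T\subseteq[n]$ if $\psi(w)$ is true and every $i\leq n$ with $w_i=1$ belongs to $T$.
\end{definition}

We want an assertion that follows from $\Gamma_T$ exactly when $T$ has a witness. Lemma~\ref{lem:terms} supplies terms that do what we intend. Lemma~\ref{lem:active} limits what any term of a given size can do. After padding, the two bounds will differ by a constant factor, and Lemma~\ref{lem:robust} gives an encoding of witnesses for which such a factor does not matter.

Given an evaluation, we write $u:\alpha\Rightarrow\gamma$ for $\alpha\to\gamma\in u^*$. We say that $\gamma$ is a \emph{conjunct of $\alpha$ within depth $h$} if $\gamma$ is reached from $\alpha$ by passing at most $h$ times from a conjunction to one of its two sides.

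\begin{lemma}\label{lem:terms}
For $h,k,L\geq1$ and $n\geq0$ there are $!$-free terms $R_{h,k}$ and $U_{L,n}$, computable in time polynomial in these numbers, with the following properties.
\begin{enumerate}[label=(\arabic*),topsep=2pt]
\item $|R_{h,k}|=O(hk)$. If $\gamma_1,\dots,\gamma_k$ are conjuncts of $\alpha$ within depth $h$, then $R_{h,k}:\alpha\Rightarrow\gamma_1\land\dots\land\gamma_k$ in every evaluation.
\item $|U_{L,n}|=O(L(L+n))$. Let $k\leq L$ and $T\subseteq[n]$. If $\gamma$ has a propositional derivation with at most $L$ lines from $\gamma_1,\dots,\gamma_k$ and the $p_i$ with $i\in T$, then $U_{L,n}:\gamma_1\land\dots\land\gamma_k\Rightarrow\gamma$ in every evaluation that satisfies $\Gamma_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the usual internalization argument~\cite{Art01}. Take a proof of a propositional tautology. Replace each axiom by a constant that justifies it, and each modus ponens by the operator $\cdot$. Since \CS{} is schematic, the resulting term justifies every substitution instance of the tautology in every evaluation. Fix such terms for the schemes of \axP{} and for the following tautologies:
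\begin{gather*}
\id:\ X\to X,\qquad \mathsf{fst}:\ X\land Y\to X,\qquad \mathsf{snd}:\ X\land Y\to Y,\\
\mathsf K:\ Y\to(X\to Y),\\
\mathsf S:\ (X\to(Y\to Z))\to((X\to Y)\to(X\to Z)),\\
\mathsf{comp}:\ (X\to Y)\to((Y\to Z)\to(X\to Z)),\\
\mathsf{pair}:\ (X\to Y)\to((X\to Z)\to(X\to Y\land Z)).
\end{gather*}
Put $u;v=(\mathsf{comp}\cdot u)\cdot v$ and $\langle u,v\rangle=(\mathsf{pair}\cdot u)\cdot v$. Both have size $|u|+|v|+O(1)$. Define
\[
\pi_0=\id,\qquad \pi_{h+1}=\id+\big((\mathsf{fst}+\mathsf{snd});\pi_h\big).
\]
By induction, $|\pi_h|=O(h+1)$, and $\pi_h:\alpha\Rightarrow\gamma$ whenever $\gamma$ is a conjunct of $\alpha$ within depth $h$. So (1) holds for $R_{h,1}=\pi_h$ and $R_{h,k+1}=\langle R_{h,k},\pi_h\rangle$.

For (2), let $\mathsf{ax}$ be the sum of $x_1,\dots,x_n$ and the terms for the schemes of \axP. Put
\[
\mathsf{step}=\id+\big\langle\id,\ (\mathsf K\cdot\mathsf{ax})+((\mathsf S\cdot\pi_{2L})\cdot\pi_{2L})\big\rangle.
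\]
Consider an evaluation that satisfies $\Gamma_T$, and a conjunction $\alpha$ of at most $2L$ formulas. We have $\mathsf{step}:\alpha\Rightarrow\alpha$. We also have $\mathsf{step}:\alpha\Rightarrow\alpha\land\gamma'$ if $\gamma'$ is an instance of \axP, or is $p_i$ with $i\in T$, or follows from two members of $\alpha$ by modus ponens. Hence $L$ copies of $\mathsf{step}$ can append the lines of the derivation to $\gamma_1\land\dots\land\gamma_k$, skipping those already present. Then $\pi_{2L}$ extracts $\gamma$. We take $U_{L,n}=\mathsf{step};\dots;\mathsf{step};\pi_{2L}$.
\end{proof}

Let $\val:\LJ\to\{0,1\}$ be an arbitrary map. It \emph{respects} $\lnot\alpha$ if $\val(\lnot\alpha)=1-\val(\alpha)$. It respects $\alpha\land\gamma$ if $\val(\alpha\land\gamma)=\min\{\val(\alpha),\val(\gamma)\}$. Atomic propositions and assertions are always respected.

\begin{lemma}\label{lem:active}
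There is an integer $\kappa\geq1$ with the following property. If $t$ is $!$-free and $\Gamma_T\vdash t:\beta$, then there is a set $\Delta$ of at most $\kappa|t|$ formulas such that $\val(\beta)=1$ for every map $\val$ which
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item gives the value $1$ to all assertions and to all $p_i$ with $i\in T$, and
\item respects every formula of $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define an evaluation by recursion on terms. Put $x_i^*=\{p_i\}$ for $i\in T$, and $x^*=\emptyset$ for all other variables. Put
\begin{gather*}
c^*=\{\alpha\mid(c,\alpha)\in\CS\},\qquad (u+v)^*=u^*\cup v^*,\qquad (!u)^*=\LJ,\\
(u\cdot v)^*=\{\gamma\mid\alpha\to\gamma\in u^*\text{ for some }\alpha\in v^*\}.
\end{gather*}
This evaluation satisfies $\Gamma_T$, so $\beta\in t^*$. By induction on the $!$-free term $t$, the formula $\beta$ has a derivation by modus ponens, with at most $2|t|-1$ lines, from axioms of \J{} and the $p_i$ with $i\in T$.

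Each axiom arises by substituting formulas into one of finitely many Boolean templates. For \axP{} the template is a tautology. For $(\mathsf J)$ and $(+)$ the substituted formulas are assertions, and the template is true when all its arguments are true. For every axiom in the derivation, put into $\Delta$ the corresponding instances of the compound subformulas of its template. For every modus ponens, do the same with its major premise and the template $X\to Y$.

Each line contributes a bounded number of formulas to $\Delta$. Under (i) and (ii), all axioms and hypotheses of the derivation have value $1$, and each of its inferences preserves the value $1$.
\end{proof}

\begin{lemma}\label{lem:robust}
Fix an integer $D\geq1$. From $\psi$ and $n$ one can compute in polynomial time a propositional formula $\eta$, a set $Q$ of atomic propositions different from the $p_i$, and numbers $1\leq k\leq L$ in unary, such that for every $T\subseteq[n]$:
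\begin{enumerate}[label=(\arabic*),topsep=2pt]
\item If $T$ has a witness, then there are $q_1,\dots,q_k\in Q$, not necessarily distinct, such that $\lnot\eta$ has a propositional derivation with at most $L$ lines from $q_1,\dots,q_k$ and the $p_i$ with $i\in T$.
\item If $T$ has no witness, $S\subseteq Q$ and $|S|\leq Dk$, then $\{\eta\}\cup S\cup\{p_i\mid i\in T\}$ is classically satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=2DN$. Let $\F$ be a field of characteristic $2$ whose order $f$ satisfies $\ell N\leq f<2\ell N$. Put $k=Nf$ and $Q=\{q_{a,a'}\mid a,a'\in\F\}$. To a binary string $y$ of length $j\in[N]$ we associate the polynomial $y(X)=\sum_{i=1}^j y_iX^{i-1}$ and the set
\[
Q(y)=\{q_{a,y(a)}\mid a\in\F\}.
\]
This is the Reed--Solomon encoding of $y$. If $y\neq y'$ have the same length, then $|Q(y)\cap Q(y')|<N$. Hence, for any $\ell$ distinct strings of one length, the union of their sets has more than
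\begin{equation}\label{eq:list}
\ell f-\frac{\ell^2N}{2}\ \geq\ \frac{\ell f}{2}\ =\ Dk
\end{equation}
elements.

We identify the bits $1$ and $0$ with a fixed tautology $\top$ and its negation. For a tuple $z$ of $j$ atomic propositions or bits, put
\[
\mathsf{cov}(z)=\bigwedge_{a,a'\in\F}\big(\text{``}z(a)=a'\text{''}\to q_{a,a'}\big).
\]
This says that all members of $Q(z)$ are true. In a basis of $\F$ over the two-element field, each coordinate of $z(a)$ is the parity of some entries of $z$. Parity has formulas of quadratic size, so $\mathsf{cov}(z)$ can be written in polynomial time.

For $0\leq j\leq N$ and $h\in[\ell]$, let $z_{j,h}$ be a tuple of $j$ fresh atomic propositions $z_{j,h,i}$. Equality of tuples means the conjunction of the entrywise equivalences, and an empty conjunction is $\top$. Let $\eta$ be the conjunction of the formulas
\begin{gather}
\mathsf{cov}(z_{j,h}b)\to\bigvee_{h'\in[\ell]}\big(z_{j+1,h'}=z_{j,h}b\big),\label{eq:extend}\\
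\lnot\Big(\psi(z_{N,h})\land\bigwedge_{i\in[n]}(z_{N,h,i}\to p_i)\Big),\label{eq:reject}
\end{gather}
for all $0\leq j<N$, $h\in[\ell]$ and $b\in\{0,1\}$. Here $z_{j,h}b$ is $z_{j,h}$ with the bit $b$ appended. Thus $\eta$ describes one list of strings for each length, and it says that the last list contains no witness.

\medskip\noindent\textbf{Proof of (1).}
Let $w$ be a witness for $T$ and let $w^j$ be its prefix of length $j$. Let $q_1,\dots,q_k$ enumerate $Q(w^1)\cup\dots\cup Q(w^N)$. Let $\xi_{j,h}$ be the conjunction of literals saying that $z_{j,h}$ has the value $w^j$, and put $\xi_j=\bigvee_h\xi_{j,h}$.

The system \axP{} with modus ponens is a Frege system~\cite{CR79}. We use the standard fact that, from a conjunction of literals, such a system proves in polynomially many lines that a formula is equivalent to the result of inserting the corresponding truth values and simplifying. The proof treats one subformula at a time.

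Let $j<N$. Insert the values given by $q_1,\dots,q_k$ and $\xi_{j,h}$ into \eqref{eq:extend}, with $b=w_{j+1}$. Each implication in $\mathsf{cov}$ gets a false antecedent or a true consequent, so $\mathsf{cov}$ reduces to $\top$. Each equivalence on the right reduces to a literal, so the right side reduces to $\xi_{j+1}$. Thus $\eta\land\xi_{j,h}\to\xi_{j+1}$ has a derivation of polynomial length from $q_1,\dots,q_k$. Combining the $\ell$ cases gives $\eta\land\xi_j\to\xi_{j+1}$.

Similarly, the values given by $\xi_{N,h}$ and the $p_i$ with $i\in T$ reduce \eqref{eq:reject} to $\lnot\top$. This gives $\lnot(\eta\land\xi_N)$. Since $\xi_0$ is a disjunction of copies of $\top$, we obtain $\lnot\eta$. The number of lines is bounded by a fixed polynomial in the length of $\eta$. Let $L$ be the maximum of this bound and $k$.

\medskip\noindent\textbf{Proof of (2).}
Make $q\in Q$ true iff $q\in S$, and make $p_i$ true iff $i\in T$. By \eqref{eq:list}, for each $j\in[N]$ fewer than $\ell$ strings $y$ of length $j$ satisfy $Q(y)\subseteq S$. Choose values for $z_{j,1},\dots,z_{j,\ell}$ that include all these strings and are otherwise arbitrary. Then every formula \eqref{eq:extend} is true. Every formula \eqref{eq:reject} is true because no string at all is a witness for $T$.
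\end{proof}

\begin{theorem}[Representation Property]\label{thm:rep}
Let \CS{} be schematic and axiomatically appropriate. From $\psi$ and $n$ one can compute in polynomial time a $!$-free term $t$ and a propositional formula $\beta$ such that for every $T\subseteq[n]$:
\[
\Gamma_T\vdash t:\beta\quad\Longleftrightarrow\quad T\text{ has a witness.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:terms} there is an integer $c_0$ such that
\[
|R_{h,k};U_{L,n}|\leq c_0\big(hk+L(L+n)\big)
\]
for all $h,k,L,n$. Put $D=3\kappa c_0$. This number does not depend on the input. Let $\eta,Q,k,L$ be given by Lemma~\ref{lem:robust}, and put $m=|Q|+L(L+n)$.

Take a fresh atomic proposition $p_0$. For $q\in Q$ define $q^{(0)}=q$ and $q^{(j+1)}=q^{(j)}\land p_0$. Put
\[
\lambda=\bigwedge_{q\in Q}q^{(m)},\qquad
\beta=\lambda\to\lnot\eta,\qquad
t=R_{2m,k};U_{L,n}.
\]
These objects are computable in polynomial time, and $|t|\leq3c_0km$.

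$(\Longleftarrow)$ Every $q\in Q$ is a conjunct of $\lambda$ within depth $|Q|+m\leq2m$. Take $q_1,\dots,q_k$ from Lemma~\ref{lem:robust}(1). In every evaluation that satisfies $\Gamma_T$, Lemma~\ref{lem:terms} gives
\[
R_{2m,k}:\lambda\Rightarrow q_1\land\dots\land q_k
\qquad\text{and}\qquad
U_{L,n}:q_1\land\dots\land q_k\Rightarrow\lnot\eta.
\]
Hence $\beta\in t^*$.

$(\Longrightarrow)$ Suppose that $\Gamma_T\vdash t:\beta$ but $T$ has no witness. Let $\Delta$ be given by Lemma~\ref{lem:active}, so that $|\Delta|\leq Dkm$. Put
\[
S=\{q\in Q\mid q^{(1)},\dots,q^{(m)}\in\Delta\}.
\]
The formulas $q^{(j)}$ are pairwise distinct, so $|S|\leq Dk$. By Lemma~\ref{lem:robust}(2), some truth assignment satisfies $\eta$, all members of $S$ and all $p_i$ with $i\in T$. We may assume that it also satisfies $p_0$.

Extend this assignment to a map $\val$ by recursion on formulas. All assertions get the value $1$. The formulas $q^{(j)}\notin\Delta$, with $q\in Q$ and $j\in[m]$, also get the value $1$; call them \emph{exceptional}. Every other negation or conjunction is evaluated by its truth table. Then $\val$ satisfies (i) and (ii) of Lemma~\ref{lem:active}, so $\val(\beta)=1$.

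On the other hand, $\val(q^{(j)})=1$ implies $\val(q^{(j+1)})=1$. If $q\in S$, then $\val(q^{(0)})=1$. If $q\notin S$, then some $q^{(j)}$ is exceptional. In both cases $\val(q^{(m)})=1$, and therefore $\val(\lambda)=1$. An exceptional formula is a conjunction whose right side is $p_0$. No subformula of $\eta$ has this form, and neither does any of the formulas that assemble $\beta$ from $\lambda$ and $\eta$. Hence $\val(\eta)=1$ and $\val(\beta)=0$, a contradiction.
\end{proof}

For $n=0$ the theorem says that $\vdash t:\beta$ iff $\psi$ is satisfiable.

\begin{corollary}\label{cor:reflected}
For every schematic and axiomatically appropriate \CS, the reflected fragment of \J{} is $NP$-hard. If \CS{} is also decidable, the fragment is $NP$-complete.
\end{corollary}

\section{Complexity}\label{sec:compl}

We first express the reliability of a conclusion by a linear program. Lemma~\ref{lem:lp} adapts to \PJ{} the classical analysis of \cite{Hai65,AL75}. Lemmata~\ref{lem:lp} and~\ref{lem:bounds} hold for every constant specification.

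\begin{definition}[Inferences and Their Loss]
An \emph{inference} $I$ consists of premises $t_1:\alpha_1,\dots,t_n:\alpha_n$, with $n\geq1$, and a conclusion $t:\beta$. It is \emph{atomic} if its premises are $x_1:p_1,\dots,x_n:p_n$.

A set $T\subseteq[n]$ is a \emph{support} if $\{t_i:\alpha_i\mid i\in T\}\vdash t:\beta$. The inference is \emph{valid} if $[n]$ is a support. We write $\sigma(I)$ for the least size of a support.

A set $C\subseteq[n]$ is a \emph{cut} if $[n]\setminus C$ is not a support. A \emph{packing} assigns weights $\omega_C\geq0$ to the cuts so that $\sum_{C\ni i}\omega_C\leq1$ for every $i\in[n]$. We write $\nu(I)$ for the supremum of the total weights of packings, and put
\[
\loss(I)=\nu(I)-1.
\]
\end{definition}

If $I$ is not valid, then $\emptyset$ is a cut and $\sigma(I)=\nu(I)=\infty$. If $\sigma(I)=0$, then there are no cuts and $\nu(I)=0$. We denote the set $\{P_{\geq r}(t_i:\alpha_i)\mid i\in[n]\}$ by $I_r$.

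\begin{lemma}\label{lem:lp}
For rational $0<\delta\leq1$, the least value of $\mu([t:\beta])$ in a model of $I_{1-\delta}$ is $\max\{0,1-\delta\nu(I)\}$.
\end{lemma}

\begin{proof}
Take a model of $I_{1-\delta}$. For $C\subseteq[n]$, let $W_C$ be the set of worlds where the conclusion fails and $C$ is the set of indices of the failing premises. This set is measurable, and it is empty unless $C$ is a cut. The weights $\mu(W_C)/\delta$ form a packing. So the conclusion fails with probability at most $\delta\nu(I)$.

Conversely, choose a packing of total weight $\min\{\nu(I),1/\delta\}$. For each cut $C$ take a world of measure $\delta\omega_C$ whose evaluation satisfies the premises outside $C$ and falsifies the conclusion. Give the remaining measure to a world in which every term justifies every formula. Each premise fails with probability at most $\delta$, and the conclusion fails with probability $\min\{\delta\nu(I),1\}$.
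\end{proof}

\begin{lemma}\label{lem:bounds}
Let $I$ be an inference with $n$ premises.
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item If $1\leq\sigma(I)<\infty$, then $(\sigma(I)-1)/n\leq\loss(I)\leq\sigma(I)-1$.
\item If $k\in[n]$ and every set of size $k$ is a support, then $\nu(I)\leq n/(n-k+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $\sigma=\sigma(I)$. Every cut meets every support. Summing the packing constraints over a smallest support gives $\nu(I)\leq\sigma$. All sets of size $n-\sigma+1$ are cuts. Giving them equal weights shows that $\nu(I)\geq n/(n-\sigma+1)\geq1+(\sigma-1)/n$.

(2) Every cut has at least $n-k+1$ elements. Sum all $n$ constraints.
\end{proof}

The lower bound needs explicit extractors. The following statement is the case of \cite[Theorem 1.5]{GUV09} in which the error is $1/4$ and half of the entropy is extracted.

\begin{theorem}[Guruswami, Umans and Vadhan]\label{thm:ext}
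There is a constant $c_1$ such that for all integers $A\geq2B\geq2$ there is a function
\[
\mathsf{Ext}:\{0,1\}^A\times\{0,1\}^d\to\{0,1\}^B,\qquad 2^d\leq A^{c_1},
\]
uniformly computable in time polynomial in $A$, with the following property. If $y$ is uniform on a set of at least $2^{2B}$ strings and $e$ is an independent uniform seed, then $\mathsf{Ext}(y,e)$ is within statistical distance $1/4$ of uniform.
\end{theorem}

When $n$ is a power of $2$, we identify $[n]$ with the field $\F_n$. We combine the extractor with pairwise independent sampling~\cite{CG89}.

\begin{lemma}\label{lem:hit}
Let $m\geq1$, let $n$ be a power of $2$ and let $2\leq k\leq n$. To every binary string $y$ of length at most $m$ one can assign, in time polynomial in $m$ and $n$, a non-empty set $G(y)\subseteq\F_n$ such that:
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item $|G(y)|\leq3(m+4\log n)^{c_1}\,n/k$;
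\item if $T\subseteq\F_n$, $|T|\geq k$ and $j\leq m$, then fewer than $n^4$ strings $y$ of length $j$ satisfy $G(y)\cap T=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:ext} with $A=m+4\log n$ and $B=2\log n$. Pad $y$ with zeros to length $A$, and read the output of $\mathsf{Ext}$ as a pair $(a,b)\in\F_n^2$. Fix a set $E\subseteq\F_n$ of size $\lceil2n/k\rceil$. Let $G(y)$ be the union of the sets $aE+b$, where $(a,b)=\mathsf{Ext}(y,e)$ and $e$ ranges over all seeds. Then (1) holds.

For uniform $(a,b)\in\F_n^2$, the points $ax+b$ with $x\in E$ are uniform and pairwise independent. Let $Z$ be the number of $x\in E$ with $ax+b\in T$. Then $\mathbb E Z\geq2$ and $\operatorname{Var}Z\leq\mathbb E Z$, so Chebyshev's inequality gives $\Pr[Z=0]\leq1/2$. Thus at most half of the pairs $(a,b)$ satisfy $(aE+b)\cap T=\emptyset$.

Suppose that $n^4=2^{2B}$ strings of length $j$ satisfy $G(y)\cap T=\emptyset$. They remain distinct after padding, and on them $\mathsf{Ext}$ always outputs one of those pairs. Its output is then at distance at least $1/2$ from uniform, a contradiction.
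\end{proof}

A \emph{$\forall\exists$-sentence} has the form $\forall y\,\exists z\,\varphi(y,z)$, where $y,z$ are tuples of Boolean variables and $\varphi$ is propositional. Truth of such sentences is $\Pi_2^p$-complete.

\begin{theorem}\label{thm:gap}
Let \CS{} be schematic and axiomatically appropriate. There are a constant $c$ and an algorithm with the following property. Given a $\forall\exists$-sentence $\Phi$ of length $m$, a power of two $n$ and an integer $2\leq k\leq n$, it computes in time polynomial in $m$ and $n$ a valid atomic inference $I$ with $n$ premises such that
\begin{align*}
\Phi\text{ is true}&\ \Longrightarrow\ \nu(I)\leq\frac{n}{n-k+1},\\
\Phi\text{ is false}&\ \Longrightarrow\ \nu(I)\geq\frac{k}{(m+\log n)^c}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\Phi=\forall y\,\exists z\,\varphi(y,z)$. By adding dummy variables we may assume that $y$ has $m$ bits.

\medskip\noindent\textbf{Construction.}
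For $y\in\{0,1\}^m$ with non-empty prefixes $y^1,\dots,y^m$, put
\[
K(y)=G(y^1)\cup\dots\cup G(y^m).
\]
By Lemma~\ref{lem:hit}(1), there is a constant $c$ with $1\leq|K(y)|\leq(m+\log n)^c\,n/k$. Call $T\subseteq\F_n$ \emph{good} if $|T|\geq k$ and, for all $y\in\{0,1\}^m$ and $g\in\F_n$,
\[
(K(y)+g)\cap T=\emptyset\quad\Longrightarrow\quad\exists z\,\varphi(y,z).
\]
Supersets of good sets are good, and $\F_n$ is good.

Goodness can be verified nondeterministically in time polynomial in $m$ and $n$. First reject if $|T|<k$. Then, for each $g\in\F_n$, let $Y_0$ contain only the empty string, and compute for $j=1,\dots,m$
\[
Y_j=\{ub\mid u\in Y_{j-1},\ b\in\{0,1\},\ (G(ub)+g)\cap T=\emptyset\}.
\]
Lemma~\ref{lem:hit}(2), applied to $T-g$, gives $|Y_j|<n^4$. The set $Y_m$ consists exactly of the strings $y$ with $(K(y)+g)\cap T=\emptyset$. For each of them, guess $z$ and check $\varphi(y,z)$.

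By the Cook--Levin construction we can therefore compute, in time polynomial in $m$ and $n$, a formula $\psi$ whose satisfying assignments, restricted to the first $n$ bits, are exactly the characteristic vectors of the good sets. A set has a witness iff it contains a good set, i.e.\ iff it is good. Theorem~\ref{thm:rep} now yields an atomic inference $I$ whose supports are exactly the good sets. In particular $I$ is valid.

\medskip\noindent\textbf{Correctness.}
If $\Phi$ is true, then every set of size $k$ is good, and Lemma~\ref{lem:bounds}(2) applies.

If $\Phi$ is false, fix $y$ such that $\varphi(y,z)$ is false for all $z$. For every $g$ the complement of $K(y)+g$ is not good, so $K(y)+g$ is a cut. Each point of $\F_n$ lies in $K(y)+g$ for exactly $|K(y)|$ values of $g$. Let each $g$ contribute the weight $1/|K(y)|$ to its cut. This is a packing of total weight $n/|K(y)|\geq k/(m+\log n)^c$.
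\end{proof}

For rationals $a<b$, let $\Gap(a,b)$ be the following promise problem:
\begin{center}
given an inference $I$ with $n$ premises,\\
accept if $\loss(I)\leq n^a$ and reject if $\loss(I)>n^b$.
\end{center}
As usual, a promise problem belongs to a class if some language of that class separates the two cases. Hardness refers to polynomial-time many-one reductions. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \CS{} be decidable, schematic and axiomatically appropriate, and let $-1<a<b<1$ be rational.
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item If $b-a\geq1$, then $\Gap(a,b)$ is $NP$-complete.
\item If $b-a<1$, then $\Gap(a,b)$ is $\Pi_2^p$-complete.
\end{enumerate}
Both lower bounds hold for atomic inferences. In \textup{(2)} we may also require that the inference is valid and that $n$ exceeds any fixed number.
\end{theorem}

\begin{proof}
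(1) Accept iff there is a support of size at most $n^b+1$. This is an $NP$ condition by Theorem~\ref{thm:known}(1). If $\sigma(I)$ is $0$ or $\infty$, the answer is correct. Otherwise we use Lemma~\ref{lem:bounds}(1). If $\loss(I)\leq n^a$, then $\sigma(I)-1\leq n^{1+a}\leq n^b$, so we accept. If we accept, then $\loss(I)\leq\sigma(I)-1\leq n^b$.

For hardness, give a propositional formula a dummy first argument and apply Theorem~\ref{thm:rep} with $n=1$. The resulting atomic inference has $\sigma(I)=\nu(I)=0$ if the formula is satisfiable, and $\sigma(I)=\nu(I)=\infty$ otherwise.

(2) For membership, compute a rational $\rho\in[n^a,n^b]$ and put $\delta=1/(2+\rho)$. By Lemma~\ref{lem:lp},
\[
\loss(I)\leq\rho\quad\Longleftrightarrow\quad I_{1-\delta}\vdash P_{\geq\delta}(t:\beta).
\]
The right side is a $\Pi_2^p$ condition by Theorem~\ref{thm:known}(2).

For hardness, the assumptions on $a$ and $b$ allow us to choose a rational $\theta$ with
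\[
\max\{0,b\}<\theta<\min\{1,1+a\}.
\]
Given a $\forall\exists$-sentence $\Phi$ of length $m$, let $n$ be the least power of $2$ with $n\geq(m+1)^d$, and let $k=\lceil n^\theta\rceil$. We have $n\geq2^d$ and $m\leq n^{1/d}$. Hence, if the constant $d$ is large enough, then for all $m$
\[
2\leq k\leq\frac n2,\qquad 2n^{\theta-1}\leq n^a,\qquad \frac{n^\theta}{(m+\log n)^c}>n^b+1.
\]
Let $I$ be the inference from Theorem~\ref{thm:gap}. If $\Phi$ is true, then
\[
\loss(I)\leq\frac{k-1}{n-k+1}\leq2n^{\theta-1}\leq n^a.
\]
If $\Phi$ is false, then $\loss(I)>n^b$. The reduction takes polynomial time because $n$ is polynomial in $m$. Increasing $d$ makes $n$ exceed any fixed number.
\end{proof}

The next two corollaries are stated in the language of \PJ. In both, \CS{} is decidable, schematic and axiomatically appropriate.

\begin{corollary}\label{cor:zero}
Fix a rational $0<\varepsilon<1$. Given a valid atomic inference $I$ with $n$ premises and a rational $0<\delta\leq\min\{1/2,n^{\varepsilon-1}\}$, it is $\Pi_2^p$-hard to distinguish
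\[
I_{1-\delta}\vdash P_{\geq1-(1+\varepsilon)\delta}(t:\beta)
\qquad\text{from}\qquad
I_{1-\delta}\nvdash P_{>0}(t:\beta).
\]
For $\delta<1/n$ the second case cannot occur.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main}(2) with $a=-\varepsilon/4$ and $b=1-\varepsilon/2$, and with $n\geq2$ so large that $n^a\leq\varepsilon$. Put $\delta=1/\lceil n^{1-\varepsilon}\rceil$. In the first case $\nu(I)\leq1+\varepsilon$. In the second, $\nu(I)>n^b+1\geq1/\delta$. Now apply Lemma~\ref{lem:lp}. The last claim holds because a valid inference has $\nu(I)\leq n$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix rationals $0\leq r\leq1$ and $0<s\leq1$. Deciding whether a given inference satisfies $I_r\vdash P_{\geq s}(t:\beta)$ is $\Pi_2^p$-complete if $s<r<1$, and $NP$-complete otherwise. The same holds for atomic inferences.
\end{corollary}

\begin{proof}
The problem is in $\Pi_2^p$ by Theorem~\ref{thm:known}(2). It is $NP$-hard by the reduction in the proof of Theorem~\ref{thm:main}(1).

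If $r=1$, the condition says that $I$ is valid. If $r<1$, then by Lemma~\ref{lem:lp} it says that $\nu(I)\leq(1-s)/(1-r)$. By Lemma~\ref{lem:bounds}(1), this means $\sigma(I)=0$ when $s>r$, and $\sigma(I)\leq1$ when $s=r$. All these are $NP$ conditions.

If $s<r<1$, the condition says that $\loss(I)\leq(r-s)/(1-r)$. For large $n$ this positive constant lies between $n^{-1/3}$ and $n^{1/3}$. So hardness follows from Theorem~\ref{thm:main}(2) for $\Gap(-1/3,1/3)$.
\end{proof}

\section{Final Remarks and Conclusion}\label{sec:final}

Throughout this section \CS{} is decidable, schematic and axiomatically appropriate. By Corollary~\ref{cor:fixed}, the $\Pi_2^p$ bound of~\cite{Kok15} is already attained by questions of the form
\[
P_{\geq0.99}(x_1:p_1),\dots,P_{\geq0.99}(x_n:p_n)\vdash P_{\geq0.98}(t:\beta).
\]
Without the probability operators these questions are $NP$-complete. Thus, unless $NP=coNP$, the operators do increase the complexity of inferences between assertions. The universal quantifier over the sets of sources that may fail takes over the role played by disjunction in the lower bounds for \J.

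Artemov and Kuznets~\cite{AK09} take the existence of short proofs for valid knowledge assertions as the criterion for avoiding logical omniscience. Corollary~\ref{cor:zero} rules out even a weak version of this property for uncertain sources, unless $NP=coNP$. Consider a sound proof system whose proofs are checkable in polynomial time. Suppose that it has a polynomial-size proof of $P_{>0}(t:\beta)$ from $I_{1-\delta}$ whenever these premises guarantee probability $1-(1+\varepsilon)\delta>0$. Guessing that proof would solve a $\Pi_2^p$-hard problem in $NP$.

The factor $n$ in Theorem~\ref{thm:main}(1) comes from the simplest possible certificate: a support, together with the union bound. Under a stronger complexity assumption this certificate is optimal up to logarithmic factors. In Theorem~\ref{thm:gap} take $\log n=\lceil\sqrt m\rceil+1$ and $k=n/2$. For a suitable constant $c'$ and all large $m$, true sentences give $\loss(I)\leq1$ and false sentences give $\loss(I)>n/(\log n)^{c'}$. An $NP$ language that separates these cases would therefore let us recognize the true $\forall\exists$-sentences of length $m$, and in particular the propositional tautologies, in nondeterministic time $2^{O(\sqrt m)}$.

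Our terms make essential use of the operator $+$. We do not know whether the same bounds hold for $+$-free terms under the total constant specification.

\end{document}
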